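# Asynchronous Federated Learning with non-convex client objectives: the minimax rate when the client order is shuffled once

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Learning, clients often become available one after another, in an order that repeats from round to round. We study the favorable case in which this order is uniformly random and independent of the data, known in finite-sum optimization as shuffle-once sampling. Consider $C$ heterogeneous clients with $L$-smooth non-convex objectives and initial gap $\Delta$. We prove that the minimax expected squared gradient norm after $R$ rounds is of order

$$\frac{L\Delta}{C^{1/3}R^{2/3}+R}.$$

The bounds match up to absolute constants when $R\le C/\log^3C$, and up to a factor $\log C$ otherwise. The lower bound holds for all randomized first-order algorithms, with exact gradients, no staleness and any finite number of local steps. Hence, after $C$ rounds, no such algorithm improves on synchronous gradient descent by more than a logarithmic factor, whereas random access to the clients gains a factor $\sqrt C$. The proof constructs an objective, fixed before the order is drawn, that learns the order from the iterates.

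**Impact Statement.** Randomizing the client schedule once is a common substitute for independent sampling. This paper quantifies the worst-case cost of that substitution in non-convex training. The benefit of a single shuffle wears off at an explicit rate, and neither local training nor any aggregation rule restores it.

**Index Terms.** Federated Learning, Asynchronous Participation, Shuffle-Once, Variance Reduction, Lower Bounds.

## I. Introduction

Federated Learning (FL) trains one model on data that remain distributed over many clients. A synchronous server collects information from all of them and then moves the model once. An asynchronous server may move it after every arrival, in the hope of obtaining many useful updates from one pass over the clients.

The server rarely controls the arrivals. Time zones, charging habits and round-robin queues make similar orders recur [2], [3]. If the order is correlated with the data, it is easy to see that little can be gained. One splits the links of a hard chain function between the early and the late clients, as in [15], and each pass then crosses only a constant number of links.

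This argument fails for a random order, because every set of clients fixed in advance is spread evenly over the pass. One might therefore expect a single shuffle to recover the benefits of independent sampling. We show that it does not, and we determine how much it does recover.

### A. Literature Review

Forootani and Iervolino [1] study asynchronous FL with smooth non-convex clients and heterogeneous data. They state a rate of order $R^{-1/2}$ for one algorithm and compare sampling with and without replacement through the variance of a sample mean. This raises the question of what the best algorithm can achieve under a given participation rule. Optimal time complexities are known when the clients have prescribed computation times [4], [5]. There, the hard objective may depend on those times.

With random access to the clients, the recursive gradient estimator of [6] reaches gradient norm $\varepsilon$ in $O(C+\sqrt C L\Delta/\varepsilon^2)$ evaluations [7], [8]. Peng, Tang and Jia [9] proved that this is optimal for individually smooth components.

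For shuffled access, the variance-reduced methods of [10], [11] have the guarantee $O(CL\Delta/\varepsilon^2)$, which is that of gradient descent. Whether this is optimal is asked in [11]. Shuffled stochastic gradient descent (SGD) itself has been studied extensively [12]–[14]. In particular, [13] gives different lower bounds for shuffling once and for reshuffling, and [14] shows that reshuffling dominates independent sampling on smooth convex problems. These results concern a specific method and do not limit other algorithms.

Our proof borrows several ideas. Chains hidden by random rotations come from [16], [17]. Hiding a common direction behind client-specific perturbations is central to [9]. Making an algorithm disclose its sample is a theme of [18], [19]. The learning step is the weighted majority argument of [20]. The main new ingredient is a smooth objective that forces every algorithm to record whom it has contacted, and then reacts to that record.

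### B. Contributions

- We determine the *minimax rate* of non-convex FL under a repeated random order, up to constants for $R\le C/\log^3C$ and up to $\log C$ for all $R$.
- We show that the complexity $O(CL\Delta/\varepsilon^2)$ is *optimal up to $\log C$* for shuffle-once methods when $L\Delta/\varepsilon^2\ge C$.
- We give a *variance-reduced algorithm* that attains the rate with two gradients per contact and tolerates staleness of order $C^{2/3}$.
- We prove a *simulation result* that turns an adaptive strategy for selecting informative clients into a fixed smooth objective.

Section II collects the preliminaries, and Section III states the model and the algorithm. Section IV proves the bounds. Section V compares participation rules, and Section VI concludes. Two calculations are deferred to the Appendix.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, the coordinatewise positive part of $v$ is $v_+$, and $\mathbf 1$ is the all-ones vector. The notation $O(\cdot)$ hides absolute constants only. We fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

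A map is *regular* if its derivative is bounded and Lipschitz, both with absolute constants. Compositions of two regular maps, and products of two bounded regular maps, are regular. If $Q\ge0$ has an $O(1)$-Lipschitz gradient, then $\|\nabla Q\|^2=O(Q)$, so $\sqrt{1+Q}$ is regular.

### B. Review of some probability and convexity concepts

*a) Sampling without replacement.* Let $D_1,\dots,D_C$ have mean $\bar D$. If $c$ is uniform outside a set of $u<C$ indices, then

$$\|\mathbb E D_c-\bar D\|\le \frac{2u}{C}\max_c\|D_c\|. \tag{1}$$

*b) Random rotations.* Apply a uniformly random orthogonal map of $\mathbb R^d$ to $d_0<d$ vectors of norm at most $\sqrt2$. Let $\Pi$ project onto the span of a fixed subfamily. Let $x$ depend only on that subfamily and on independent randomness. For any other vector $w$ of the family, $w-\Pi w$ is conditionally rotation invariant in the orthogonal complement. Chebyshev's inequality gives

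$$\mathbb P\big(|\langle w-\Pi w,x\rangle|>\delta\|x\|\big)\le \frac{2}{\delta^2(d-d_0)}. \tag{2}$$

*c) Cones.* For $\rho\ge0$ and $a,\xi\in\mathbb R^m$, put

$$|a|_\rho^2=\|a\|^2+\rho\langle \mathbf 1,a\rangle^2,\qquad N_\rho(\xi)=\max\{\langle a,\xi\rangle: a\ge0,\ |a|_\rho\le1\}.$$

The function $N_\rho$ is non-negative and sublinear, and it is non-increasing in $\rho$. Also $N_\rho(\mathbf 1)\le\min\{\sqrt m,\rho^{-1/2}\}$.

A *$\rho$-frame* is a family $w_c=e_c+\sqrt\rho\,e_0$, $1\le c\le m$, with $e_0,\dots,e_m$ orthonormal. Thus $\|\sum a_cw_c\|=|a|_\rho$. The *coordinates* of $x$ are $\xi(x)=(\langle w_c,x\rangle)_c$, and the *cone* of the frame is $\{\sum a_cw_c:a\ge0\}$. For $f,f'$ in the cone and any $e$,

$$\|f+f'\|\ge\|f\|,\qquad N_\rho(\xi(f+e))\ge\|f\|-\|e\|. \tag{3}$$

We have $N_\rho(\xi)^2=\max_{a\ge0}\{2\langle a,\xi\rangle-|a|_\rho^2\}$. The unique maximizer satisfies

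$$a=(\xi-\vartheta\mathbf 1)_+,\quad \vartheta=\rho\langle\mathbf 1,a\rangle,\quad |a|_\rho=N_\rho(\xi),\quad \nabla N_\rho^2(\xi)=2a. \tag{4}$$

By strong concavity, $x\mapsto N_\rho(Tx+\xi_0)^2$ has an $O(1)$-Lipschitz gradient whenever $T$ is linear and $\|T^\top a\|=O(|a|_\rho)$ for all $a$.

Finally, suppose that an index set $S$ and a number $\ell$ satisfy

$$\xi_c\le\ell\ \text{ for all } c\notin S,\qquad\text{and}\qquad \Big(\ell\le0\ \text{ or }\ \rho\sum_{c\in S}(\xi_c-\ell)\ge\ell\Big). \tag{5}$$

Then $\vartheta\ge\ell$. This is clear for $\ell\le0$, and otherwise $\vartheta<\ell$ would give $\vartheta\ge\rho\sum_S(\xi_c-\ell)\ge\ell$. So the maximizer is supported on $S$, and *deleting the coordinates outside $S$ does not change $N_\rho(\xi)$*.

### C. Definitions and main assumptions

In each time slot the server contacts one client. The following trees describe strategies of an adversary.

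**Definition 1.** Let $k\ge\log_2C$ be an integer. A *$k$-tree* of depth $H$ is a finite rooted tree with all leaves at depth $H$. Each internal node has $t$ disjoint groups of $m$ clients, where $t$ and $m$ may depend on the node and

$$t\le k^2,\qquad m\sqrt t\ge C/k.$$

The children of the node are indexed by all sets $\sigma$ obtained by choosing at most one client from each group, with $|\sigma|\ge t/4$.

**Definition 2.** Fix a sequence of contacts. The root *opens* in slot $1$. If a node $\nu$ opens in slot $o$, let $S_\nu(s)$ be the set of clients contacted in slots $o,\dots,s$. Its child $\sigma$ opens in the first slot $s\ge o$ with $\sigma\subseteq S_\nu(s)$. The client contacted in that slot therefore belongs to $\sigma$.

**Assumption 1.** Each local objective $\mathcal L_c:\mathbb R^{d'}\to\mathbb R$ has an $L$-Lipschitz gradient.

**Assumption 2.** The global objective $\mathcal L=\frac1C\sum_c\mathcal L_c$ satisfies $\mathcal L(0)-\inf\mathcal L\le\Delta$.

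No similarity between clients is assumed.

## III. Problem Formulation

The objectives are fixed first. Then one uniformly random permutation $\psi$ of the clients is drawn and shown to the server. Training lasts $R$ rounds of $C$ slots. In position $i$ of every round, client $c=\psi_i$ is contacted as follows.

1. *Initialization.* The client receives everything that the server knows.
2. *Local training.* It evaluates $(\mathcal L_c,\nabla\mathcal L_c)$ at up to $I$ adaptively chosen points.
3. *Transmission.* Its results reach the server with a delay of at most $\tau$ slots.

The query points and the final output $\hat\theta$ are arbitrary measurable functions of the available results, of $\psi$ and of a random seed. The number $I$ is finite and does not depend on the dimension, but is otherwise arbitrary. The minimax error is

$$\mathcal E=\inf_{\text{algorithms}}\ \sup_{d',\,(\mathcal L_c)}\ \mathbb E\|\nabla\mathcal L(\hat\theta)\|^2,$$

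where the supremum is over Assumptions 1 and 2, and the expectation is over $\psi$ and the seed.

Algorithm 1 uses the estimator of [6]. Its distinguishing feature is that no position is used in two mini-batches during the entire run.

> **Algorithm 1: Variance reduction with single-use positions**
>
> Set $B=\lfloor R/2\rfloor$, $b=\max\{1,\lfloor(C/B)^{1/3}\rfloor\}$, $p=\lfloor C/b\rfloor$, $\gamma=1/(4L)$ and $\theta_0=0$.
>
> For each stage $j=0,\dots,B-1$:
>
> 1. In round $2j+1$, collect all gradients at $\theta_0$. Set $g_0=\nabla\mathcal L(\theta_0)$ and $\theta_1=\theta_0-\gamma g_0$.
> 2. In round $2j+2$, for $l=1,\dots,b-1$, use the clients $c$ in positions $lp+jb+1,\dots,lp+jb+b$ to set
> $$g_l=g_{l-1}+\frac1b\sum_c\big(\nabla\mathcal L_c(\theta_l)-\nabla\mathcal L_c(\theta_{l-1})\big),\qquad \theta_{l+1}=\theta_l-\gamma g_l.$$
> 3. Start the next stage from $\theta_b$.
>
> Output a uniformly random point among the iterates $\theta_0,\dots,\theta_{b-1}$ of all stages.

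## IV. Convergence Analysis

Lemma 1 gives the upper bound. For the lower bound, Lemma 2 builds a tree that no repeated order can traverse. Lemmas 3–7 turn any $k$-tree into an objective whose stationary points cannot be found without traversing it.

**Lemma 1 (Upper bound).** *If $R,I\ge2$ and $\tau\le C^{2/3}/4$, then Algorithm 1 can be executed, and $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le 8L\Delta/(Bb)$.*

*Proof.* If $b=1$, the gradients are exact and every second round is idle. If $b\ge2$, then $p\ge Bb^2\ge2Bb$, so all mini-batch positions are distinct. Consecutive mini-batches are separated from each other, and from both ends of the round, by at least $p/2\ge C^{2/3}/4$ slots. Every result therefore arrives in time.

Full gradients do not depend on $\psi$. Hence the iterates depend on $\psi$ only through the clients already used in mini-batches, of which there are at most $Bb^2\le C/b$ when $b\ge2$. Given these clients, the next one is uniform among the rest.

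Each gradient difference in step $l$ has norm at most $L\gamma\|g_{l-1}\|$. Put $V=\sum_{i<b}\mathbb E\|g_i\|^2$ for the current stage. By (1), the error $g_l-\nabla\mathcal L(\theta_l)$ is the sum of a bias of norm at most $\frac{2L\gamma}{b}\sum_{i<l}\|g_i\|$ and a martingale of second moment at most $L^2\gamma^2V/b$. Consequently,

$$\sum_{l<b}\mathbb E\|g_l-\nabla\mathcal L(\theta_l)\|^2\le10L^2\gamma^2V\le(1-L\gamma)V.$$

Smoothness gives

$$\mathcal L(\theta_{l+1})\le\mathcal L(\theta_l)-\frac\gamma2\Big(\|\nabla\mathcal L(\theta_l)\|^2+(1-L\gamma)\|g_l\|^2-\|g_l-\nabla\mathcal L(\theta_l)\|^2\Big).$$

Taking expectations and summing over all $Bb$ steps proves the claim. ∎

### A. Learning the order

**Lemma 2 (A tree that defeats every order).** *For $C\ge2$ and $R\ge1$, there is a $k$-tree of depth $H$ with*

$$Hk=O(C^{1/3}R^{2/3}+R\log C)$$

*such that, for every permutation $\psi$, no leaf opens within $R$ rounds.*

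*Proof. Step 1: learning which clusters come early.* Suppose that $M\ge2$ disjoint sets of clients, called clusters, are given. A *hypothesis* is an ordered pair $h=(\mathcal A_0,\mathcal A_1)$ of disjoint families, each with at least $M/3$ clusters. There are at most $3^M$ hypotheses. Call $h$ *correct* if, in every round, all clients of $\mathcal A_0$ precede all clients of $\mathcal A_1$.

We build a tree of depth $16(M+R)$ with $t=1$ at every node. Along a path, each hypothesis has a score $n_h$, initially zero, and a weight $2^{-n_h}$. It *requests* the clusters of $\mathcal A_{n_h\bmod 2}$.

The group of a node is the union of the clusters requested by at least $1/6$ of the total weight. The average cluster is requested by at least $1/3$ of the weight, so at least $M/5$ clusters qualify. On passing to the child $\{c\}$, we add one to the score of every hypothesis that requested the cluster of $c$.

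Each step multiplies the total weight by at most $11/12$. At a leaf, every hypothesis therefore has

$$n_h\ge16(M+R)\log_2\tfrac{12}{11}-M\log_23>2R.$$

Suppose that this leaf opens and that $h$ is correct. The clients that raise $n_h$ are contacted at non-decreasing times, and they alternate between $\mathcal A_0$ and $\mathcal A_1$. Passing from $\mathcal A_1$ to $\mathcal A_0$ requires a new round, so $n_h\le2R$. Thus no leaf opens if some hypothesis is correct.

*Step 2: the case $R>C/48$.* Use the $M=C$ singletons as clusters. The two halves of $\psi$ form a correct hypothesis. Every group has at least $C/5$ clients, so $k=5+\lceil\log_2C\rceil$ is admissible, and $H=O(R)$.

*Step 3: the case $R\le C/48$.* Put

$$M=6R,\qquad \lambda=(C/M)^{1/3}\ge2,\qquad t=\lfloor\lambda^2\rfloor,\qquad k=\lceil40\lambda+\log_2C\rceil.$$

The first $M$ levels collect clusters. At each of their nodes, choose $t$ groups of size $m=\lfloor C/(2t)\rfloor$ among the clients that do not occur in the sets $\sigma$ on the path to that node. This is possible because $Mt\le C/2$. It is admissible because $t\le k^2$ and $m\sqrt t\ge C/(4\lambda)$.

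A node at depth $M$ determines disjoint sets $\sigma_1,\dots,\sigma_M$. Attach to it the tree of Step 1 for these clusters. Its groups have at least $Mt/20\ge C/(40\lambda)$ clients. We obtain a $k$-tree of depth $118R$.

It remains to find a correct hypothesis when the node at depth $M$ opens. Let $1=s_0\le\dots\le s_M$ be the opening slots along its path. All clients of $\sigma_j$ are contacted during $[s_{j-1},s_j]$. Discard the intervals that cross a round boundary, of which there are at most $R-1$.

The client in slot $s_j$ belongs to $\sigma_j$, so different intervals end in different positions. Choose a position $i$ such that exactly $M/3$ of the remaining intervals end in positions at most $i$. In each round, at most one interval contains both positions $i$ and $i+1$. Hence at least $M-M/3-2R=M/3$ intervals lie entirely in positions above $i$. Since the order repeats, these two families form a correct hypothesis. ∎

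### B. Recording clients in the model

The clients of a group must push the model in strongly correlated directions, or their average gradient would be too small. To identify them, however, we need orthogonal directions. The next lemma reduces the correlation by a constant factor without exposing any client that has not been contacted.

Let $0\le\rho'<\rho\le\min\{1,2(\rho'+1/m)\}$. Let $\xi$ be the coordinates of $x$ in a $\rho$-frame $(w_c)$, and $\xi'$ those of $x'$ in a $\rho'$-frame $(w'_c)$. Define

$$P=\sqrt{1+N_{\rho'}(-\xi'-m^{-1/2}\mathbf 1)^2},\qquad \eta=\xi+\xi'-3\sqrt\rho\,P\mathbf 1,$$

$$F(x,x')=\sqrt{1+N_{2\rho}(\eta)^2}-P.$$

**Lemma 3 (Relay).**

1. *$F$ is regular, $F(0,0)=0$, and $\nabla_xF$, $\nabla_{x'}F$ lie in the cones of the respective frames.*
2. *If $N_\rho(\xi)\ge9$, then $\|\nabla_{x'}F\|\ge1/4$ for every $x'$.*
3. *There is $\delta=\delta(m,\rho)>0$ with the following property. Let $\Pi,\Pi'$ project onto the spans of the frame vectors indexed by a set $S$. Suppose that $|\langle w_c-\Pi w_c,x\rangle|<\delta$ and $|\langle w'_c-\Pi'w'_c,x'\rangle|<\delta$ for all $c\notin S$. Then $F$ is unchanged when the coordinates outside $S$ are deleted from the arguments of $N_{\rho'}$ and $N_{2\rho}$.*

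*Proof.* (1) The function $P$ is regular by Section II. The linear map $T:(x,x',P)\mapsto\eta$ satisfies $\|T^\top a\|^2\le7|a|_{2\rho}^2$, so $F$ is regular. At the origin both square roots equal $1$.

Write $N=N_{2\rho}(\eta)$, and let $a$ be its maximizer in (4). Then $\nabla_xF=\sum a_cw_c/\sqrt{1+N^2}$ and

$$\nabla_{x'}F=\frac{\sum a_cw'_c}{\sqrt{1+N^2}}+\Big(1+\frac{3\sqrt\rho\,\langle\mathbf 1,a\rangle}{\sqrt{1+N^2}}\Big)(-\nabla P). \tag{6}$$

By (4), $-\nabla P$ lies in the cone of $(w'_c)$ and has norm $\sqrt{P^2-1}/P$. This proves the cone property.

(2) If $P\ge\sqrt2$, the second term of (6) has norm at least $1/\sqrt2$, and (3) applies. In general, sublinearity gives

$$N_{\rho'}(-\xi')\le\sqrt{P^2-1}+1\le\sqrt2P. \tag{7}$$

So if $P<\sqrt2$, then

$$9/\sqrt2\le N_{2\rho}(\xi)\le N+N_{2\rho}(-\xi')+3\sqrt\rho\,PN_{2\rho}(\mathbf 1)\le N+5,$$

and $N\ge1$. The condition on $\rho$ implies $|a|_{2\rho}^2\le5|a|_{\rho'}^2$. The first term of (6) therefore has norm at least $1/\sqrt{10}$, and (3) applies again.

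(3) Write $\Pi x=\sum_S\alpha_cw_c$ and $\alpha=\sum_S\alpha_c$. Then $\xi_c=\alpha_c+\rho\alpha$ on $S$, and $|\xi_c-\rho\alpha|<\delta$ off $S$. The same holds with primes.

For $-\xi'-m^{-1/2}\mathbf 1$, take $\ell=-\rho'\alpha'+\delta-m^{-1/2}$. The left side of the last inequality in (5) equals $\rho'(-\alpha'-|S|\delta)$. This is at least $\ell$ when $(m+1)\delta\le m^{-1/2}$. So $P$ is unchanged.

Testing $N_{\rho'}(-\xi')$ with the indicator of $S$ gives $-\alpha'\sqrt{\rho'+1/m}\le N_{\rho'}(-\xi')$. By (7), $-\alpha'\le2P/\sqrt\rho$. For $\eta$, take $\ell=\rho\alpha+\rho'\alpha'+2\delta-3\sqrt\rho P$. Then $\eta_c\le\ell$ off $S$, and

$$2\rho\sum_{c\in S}(\eta_c-\ell)\ge2\ell+6\sqrt\rho P+2(\rho-\rho')\alpha'-4(m+1)\delta\ge2\ell+2\sqrt\rho-4(m+1)\delta.$$

For small $\delta$ this is at least $2\ell$, so (5) holds with parameter $2\rho$. ∎

Now fix a node with groups $G_1,\dots,G_t$. The next lemma merges the records of the groups into one record indexed by the children $\sigma$. Its proof is in the Appendix.

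**Lemma 4 (Encoder).** *There is a regular function $E(y,\zeta)$ of $y=(y_g)_{g\le t}$, with $y_g\in\mathbb R^{G_g}$, and of $\zeta=(\zeta_\sigma)$, such that:*

1. *$E(0,0)=0$ and $\nabla_\zeta E\ge0$ coordinatewise.*
2. *If $\|y_g\|\ge1$ for at least $t/2$ groups, then $\|\nabla_\zeta E\|\ge1/\sqrt2$.*
3. *For some $\delta>0$ and every set $S$ of clients, the following holds. If $|y_c|<\delta$ for all $c\notin S$ and $|\zeta_\sigma|<\delta$ for all $\sigma\not\subseteq S$, then setting these coordinates to zero does not change $E$.*

The variable $X$ of the node consists of *registers* $x_{g,l}$, for $g\le t$ and $0\le l\le k$, and $z$. Each register is a separate copy of $\mathbb R^d$.

Put $\rho_l=2^{-l}$ for $l<k$, and $\rho_k=0$. Register $x_{g,l}$ carries a $\rho_l$-frame $(w_{c,l})_{c\in G_g}$. Since $2^k\ge m$, Lemma 3 gives a relay $F_{g,l}$ between registers $l-1$ and $l$. Register $z$ carries orthonormal vectors $v_\sigma$. Let $y_g$ and $\zeta$ be the coordinates of $x_{g,k}$ and $z$.

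For absolute constants $A$ and $D$, define

$$q(X)=\sum_g\sum_{l<k}\|x_{g,l}\|^2+\frac1k\Big(\sum_g\|x_{g,k}\|^2+\|z\|^2\Big),$$

$$U(X)=\frac At\sum_g\sum_{l=1}^kF_{g,l}(\sqrt t\,x_{g,l-1},\sqrt t\,x_{g,l})+10E(y,\zeta).$$

Put $V_c(X)=\frac{AC}{m\sqrt t}\langle w_{c,0},x_{g,0}\rangle$ for $c\in G_g$, and $V_c=0$ for clients in no group. Finally, let

$$W_c=\chi\Big(\frac{q}{Dk}\Big)U+\chi\Big(\frac{\|X\|^2}{Dk^2}\Big)V_c.$$

A bar denotes the average over all $C$ clients.

**Lemma 5 (One node).** *The constants $A$ and $D$ can be chosen so that:*

1. *Each $W_c$ has an $O(1)$-Lipschitz gradient and vanishes for $\|X\|^2\ge2Dk^2$.*
2. *$|\bar W|+|\langle\nabla\bar W,X\rangle|=O(k)$ everywhere.*
3. *Let $\beta$ be a non-negative combination of the vectors $v_\sigma$ with $\zeta_\sigma>0$. Then $\|\zeta_+\|>6k$ or $\|\nabla(q/2-\bar W)(X)-\beta\|>1$.*

*Proof.* Let $K_1-1$ be an absolute bound on the gradient of $10E$, and set $A=36+8K_1$. Note that $q(X)\le\|X\|^2\le kq(X)$. We have

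$$\bar V=\frac A{\sqrt t}\sum_g\langle\bar w_g,x_{g,0}\rangle,$$

where $\bar w_g$ is the mean of $(w_{c,0})_{c\in G_g}$ and $1\le\|\bar w_g\|\le\sqrt2$. Regularity and the Cauchy–Schwarz inequality give, for all $X$ and $Y$,

$$|\langle\nabla U(X),Y\rangle|+|\bar V(Y)|=O\big(\sqrt{kq(Y)}\big). \tag{8}$$

In particular, $|U|=O(\sqrt{kq})$ and $\|\nabla U\|=O(\sqrt k)$.

(1) Each register occurs in at most two terms of $U$, so $\nabla U$ is $O(1)$-Lipschitz. On the support of the first cutoff, $|U|=O(k)$. The first two derivatives of this cutoff are $O(k^{-1/2})$ and $O(k^{-1})$.

By Definition 1, the linear function $V_c$ has slope $O(k)$. The first two derivatives of its cutoff are $O(k^{-1})$ and $O(k^{-2})$, and $|V_c|=O(k^2)$ on the support. The product rule proves the claim.

(2) Let $Y$ be either $X$, or $X$ with $\sum_\sigma(\zeta_\sigma)_+v_\sigma$ subtracted from $z$. In both cases,

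$$\langle\nabla q(X),Y\rangle=2q(Y)\le2q(X),\qquad 0\le\langle X,Y\rangle\le\|X\|^2.$$

The derivatives of both cutoffs in direction $Y$ are therefore at most $4\sup|\chi'|$ in absolute value. By (8),

$$|\bar W(X)|+|\langle\nabla\bar W(X),Y\rangle|\le K_2\sqrt{kq(X)}, \tag{9}$$

with $K_2$ absolute and independent of $D$. Moreover, $q=O(k)$ on the support of the first cutoff, and $|\bar V|=O(\|X\|)=O(k)$ on the support of the second. Treating the two terms separately gives claim 2.

(3) Suppose that both alternatives fail, and take the second choice of $Y$. Then $\langle\beta,Y\rangle=0$ and $q(Y)\ge q(X)-36k$. By (9),

$$q(X)-36k-K_2\sqrt{kq(X)}\le\|Y\|\le\sqrt{kq(X)}.$$

For a sufficiently large absolute $D$, this forces $q(X)<Dk$. Both cutoffs then equal $1$ near $X$.

Put $\tilde x_{g,l}=\sqrt t\,x_{g,l}$. The gradient condition in these registers reads

$$\tilde x_{g,l}=Af_{g,l}+e_{g,l}\quad(l<k),\qquad \tilde x_{g,k}/k=Af_{g,k}+e_{g,k},\qquad\sum_{g,l}\|e_{g,l}\|^2\le tK_1^2.$$

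Here the errors $e_{g,l}$ include the contribution of $10E$. The vector $f_{g,l}$ is the sum of the gradients of the adjacent relays, plus $\bar w_g$ if $l=0$. All these summands lie in the cone of the register.

At least $t/2$ groups have $\|e_{g,l}\|\le2K_1$ for every $l$. Fix such a group. We have $\|f_{g,0}\|\ge1$ by (3). If $\|f_{g,l}\|\ge1/4$ and $l<k$, then (3) gives

$$N_{\rho_l}(\xi(\tilde x_{g,l}))\ge A/4-2K_1=9.$$

Lemma 3(2) and (3) then give $\|f_{g,l+1}\|\ge1/4$. By induction and the equation for $l=k$, we get $\|y_g\|\ge9k/\sqrt t\ge1$.

Lemma 4(2) now applies. In register $z$, the gradient condition gives $\zeta/k\ge10\nabla_\zeta E+e$ coordinatewise, with $\|e\|\le1$. Hence $\|\zeta_+\|\ge(10/\sqrt2-1)k>6k$, a contradiction. ∎

### C. From trees to objectives

An iterate may spread over many branches of the tree, so we give each node an amplitude. The model is $\theta=(X_\nu)$, with separate registers for each internal node $\nu$. Every non-root node $\nu$ has a coordinate $\zeta_\nu$ in the register $z$ of its parent.

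Let $n$ be the number of nodes, and put $\hat r_\nu=(\zeta_\nu/k-n^{-1/2})_+$. Fix a smooth non-decreasing function $h$ with $h(s)=s$ on $[0,1]$ and $h=2$ on $[3,\infty)$. The root has amplitude $1$. The vector of amplitudes at depth $j\ge1$ is

$$r^{(j)}=h(\|\hat r^{(j)}\|)\,\hat r^{(j)}/\|\hat r^{(j)}\|,$$

which is zero when $\hat r^{(j)}=0$. By Lemma 5(2), there is an absolute $K_3>0$ with

$$2K_3k+2\bar W_\nu(X)-\langle\nabla\bar W_\nu(X),X\rangle\ge0\quad\text{for all }\nu,X. \tag{10}$$

Summing over internal nodes, and omitting terms with $r_\nu=0$ from $\Psi_c$, define

$$\Psi_c=\sum_\nu r_\nu^2\big(K_3k+W_{\nu,c}(X_\nu/r_\nu)\big),\qquad \mathcal L_c=\frac12\sum_\nu q(X_\nu)-\chi\Big(\frac{\|\theta\|^2}{\Lambda^2}\Big)\Psi_c. \tag{11}$$

**Lemma 6 (Stationary points reach a leaf).** *There are an absolute constant $K$ and a radius $\Lambda$, independent of $d$ and of the frames, with the following properties. Each $\mathcal L_c$ is $K$-smooth, and $\mathcal L(0)-\inf\mathcal L\le KHk$. If $\|\nabla\mathcal L(\theta)\|\le1/2$, then $\|\theta\|<\Lambda$ and some leaf has positive amplitude.*

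*Proof.* The Appendix shows that $\nabla\Psi_c$ is $O(1)$-Lipschitz, with $|\Psi_c|=O(Hk^2)$ and $\|\nabla\Psi_c\|=O(Hk)$. For large $\Lambda$, each $\mathcal L_c$ is therefore $O(1)$-smooth, and

$$\|\nabla\mathcal L(\theta)\|\ge\|\theta\|/k-O(Hk)>1\quad\text{whenever }\|\theta\|\ge\Lambda.$$

Since $\|r^{(j)}\|\le2$, Lemma 5(2) gives $|\bar\Psi|=O(Hk)$. This bounds the gap.

Let $\|\nabla\mathcal L(\theta)\|\le1/2$, so that $\|\theta\|<\Lambda$. We show by induction that $\|r^{(j)}\|\ge1$ for all $j\le H$. This holds for $j=0$.

Suppose that it holds for $j$ and fails for $j+1$. Then $\|\hat r^{(j+1)}\|<1$, so $\|\zeta^{(j+1)}_+\|<2k$, and $r^{(j+1)}=\hat r^{(j+1)}$ near $\theta$. By (10), the terms of $\bar\Psi$ at depth $j+1$ have a non-negative derivative in each coordinate of $\zeta^{(j+1)}$. This derivative vanishes unless the coordinate is positive.

For a node $\nu$ at depth $j$ with $r_\nu>0$, it follows that

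$$\nabla_{X_\nu}\mathcal L=r_\nu\big[\nabla(q/2-\bar W_\nu)(X_\nu/r_\nu)-\beta\big],$$

with $\beta$ as in Lemma 5(3). That lemma yields

$$r_\nu^2\le\frac1{36k^2}\sum_{\mu\text{ child of }\nu}(\zeta_\mu)_+^2+\|\nabla_{X_\nu}\mathcal L\|^2.$$

Summing over $\nu$ gives $1\le1/9+1/4$, a contradiction. ∎

Now rotate the vectors of each register by an independent, uniformly random orthogonal map. The law of the resulting instance depends on the tree and on $d$, but not on the sequence of contacts.

**Lemma 7 (Simulation).** *Let $d$ be sufficiently large in terms of the tree, $C$, $R$ and $I$. Fix a deterministic algorithm and a sequence of $CR$ contacts under which no leaf opens. Then $\|\nabla\mathcal L(\hat\theta)\|>1/2$ with probability at least $1/2$.*

*Proof.* We may assume $\tau=0$. In slot $s$, call the following vectors *known* for each open node $\nu$: the vectors $w_{c,l}$ with $c\in S_\nu(s)$, and the vectors $v_\sigma$ with $\sigma\subseteq S_\nu(s)$. Their index set is deterministic and grows with $s$.

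Call $\theta$ *blind* in slot $s$ if

$$|\langle w-\Pi w,x\rangle|\le\delta'\|x\|$$

for every register $x$ and every unknown vector $w$ of that register. Here $\Pi$ projects onto the span of the known vectors of the register, and $\delta'>0$ is small and independent of $d$.

Let $c$ be the client of slot $s$. Form a truncated version of $\mathcal L_c$ by deleting the unknown coordinates in all relays, and by setting them to zero in the encoders and amplitudes. The truncated function involves only known vectors. Indeed, unopened nodes have amplitude zero, and $c\in S_\nu(s)$ for each open $\nu$, so the vector in $V_{\nu,c}$ is known.

At a blind point, both functions have the same value and gradient. This is clear if $\|\theta\|^2>2\Lambda^2$. Otherwise, for small $\delta'$, every unopened node has $\zeta_\nu/k<n^{-1/2}$, so the two sets of amplitudes agree near $\theta$. For an open node there are three cases.

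- If $r_\nu=0$, its term has zero value and gradient in both functions (see the Appendix).
- If $r_\nu>0$ and $\|X_\nu/r_\nu\|^2>2Dk^2$, both versions of $W_{\nu,c}$ vanish nearby.
- Otherwise, all inner products in Lemmas 3(3) and 4(3) are at most $\sqrt{2D}k^2\delta'$ in absolute value. For small $\delta'$, those lemmas apply throughout a neighborhood.

Run the algorithm with the truncated functions. Its queries in slot $s$ depend only on the vectors known in that slot. Treat the output as one more query in the last slot. By (2) and a union bound, all of the at most $CRI+1$ queries are blind with probability at least $1/2$, provided that $d$ is large.

On this event, induction over the queries shows that the true and truncated runs coincide. Either $\|\hat\theta\|\ge\Lambda$, or blindness makes every leaf amplitude zero. Lemma 6 completes the proof. ∎

### D. Tuning the parameters

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for all $C,R,I\ge2$, all $L,\Delta>0$ and all $0\le\tau\le C^{2/3}/4$,*

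$$\frac{\kappa L\Delta}{C^{1/3}R^{2/3}+R\log C}\ \le\ \mathcal E\ \le\ \frac{72L\Delta}{C^{1/3}R^{2/3}+R}.$$

*The lower bound also holds for every $\tau$ and for every law of $\psi$ that does not depend on the objectives.*

*Proof.* In Algorithm 1, $B\ge R/3$ and $3b\ge1+(C/B)^{1/3}$. Hence $9Bb\ge R+C^{1/3}R^{2/3}$, and Lemma 1 gives the upper bound.

For the lower bound, apply (11) to the tree of Lemma 2. Replace $\mathcal L_c(\theta)$ by $\alpha\mathcal L_c(\theta/\lambda)$, where $\alpha=\Delta/(KHk)$ and $\lambda^2=\alpha K/L$. Assumptions 1 and 2 hold by Lemma 6. For each fixed order and seed, Lemmas 2 and 7 give

$$\mathbb E_{\text{rotations}}\|\nabla\mathcal L(\hat\theta)\|^2\ge\frac{\alpha^2}{8\lambda^2}=\frac{L\Delta}{8K^2Hk}.$$

The rotations are independent of the order and the seed. By Fubini's theorem, some fixed choice of rotations satisfies the same bound in expectation over the order and the seed. The estimate on $Hk$ in Lemma 2 finishes the proof. ∎

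For long runs, exact repetition of the order is not needed.

**Theorem 2.** *Let the $R$ rounds use permutations with any joint law that does not depend on the objectives. Suppose that, almost surely, there are two sets of at least $C/3$ clients such that the first precedes the second in every round. The sets may be random. Then, for an absolute constant $\kappa'>0$,*

$$\mathcal E\ge\frac{\kappa' L\Delta}{(R+C)\log C}.$$

*Proof.* Use Step 1 of Lemma 2 with singleton clusters and $k=5+\lceil\log_2C\rceil$. The two sets form a correct hypothesis, so no leaf opens, and $Hk=O((R+C)\log C)$. Conclude as in Theorem 1. ∎

## V. Comparisons

The results are worst-case statements, and no experiments are reported. The table compares the error after $CR$ contacts, for $R$ larger than an absolute constant.

| Access to the clients | Error divided by $L\Delta$ | Source |
|---|---|---|
| Random access | $O\big(1/(\sqrt C R)\big)$ | [7], [8] |
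| New random order in every round | $O\big(1/(C^{1/3}R)\big)$ | See below |
| One random order, $R\le C/\log^3C$ | $\Theta\big(1/(C^{1/3}R^{2/3})\big)$ | Theorem 1 |
| One random order, $R\ge C$ | $\Omega\big(1/(R\log C)\big)$ | Theorem 1 |
| Synchronous gradient descent | $O(1/R)$ | Classical |

The second row is included for contrast. With a new order in every round, Algorithm 1 can take $b=\lfloor C^{1/3}\rfloor$ and reuse the positions of its first stage. Only the at most $b^2\le C/b$ clients sampled in the current stage enter (1), so the proof of Lemma 1 applies unchanged. For $R\ge C$, reshuffling therefore beats every shuffle-once method by a factor of order at least $C^{1/3}/\log C$.

Theorem 1 can also be read as a complexity bound. Put $T=L\Delta/\varepsilon^2$ and assume $T\ge C^{1/3}$. Up to a factor $\log C$, the number of rounds needed for $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\varepsilon^2$ is of order

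$$\min\{T^{3/2}/\sqrt C,\ T\}.$$

## VI. Conclusion

We determined the minimax rate of non-convex FL with heterogeneous clients that participate in a repeated random order. Over $R$ rounds, one shuffle is worth about $(C/R)^{1/3}$ gradient steps per round, until this advantage is exhausted. The reason is that fast progress forces the iterates to carry information about the order, and a fixed smooth objective can exploit that information.

Two questions remain open. The bounds differ by a factor of at most $\log C$ when $R>C/\log^3C$. Also, the hard instance has registers for every node of an exponentially large tree, so better rates may be possible in moderate dimension.

## VII. Appendix

### A. Proof of Lemma 4

Let $u(v)=(1,v)/\sqrt{1+\|v\|^2}$, a regular map into the unit sphere, and let $\Phi^0(y)=\bigotimes_gu(y_g)$. The coordinates of $\Phi^0$ are indexed by the sets $\sigma$ with at most one client from each group:

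$$\Phi^0_\sigma(y)=\prod_{c\in\sigma}y_c\Big/\prod_g\sqrt{1+\|y_g\|^2}.$$

Differentiate along a direction $(\dot y_g)$. The derivative of each factor is orthogonal to that factor. Hence the terms of the first derivative are mutually orthogonal, and their sum has norm $O(\|\dot y\|)$.

In the second derivative, the terms with two differentiated factors are also mutually orthogonal, and their sum has norm $O(\|\dot y\|^2)$. The remaining terms have total norm $O(\sum_g\|\dot y_g\|^2)$. So $\Phi^0$ is regular, uniformly in $t$.

Let $v^\circ$ be obtained from $v$ by soft thresholding each coordinate at $1/C$. Put $\varphi(v)=\frac12\log(1+\|v\|^2)$ and $\omega(v)=\varphi(v)-\varphi(v^\circ)\ge0$. Then $\nabla\omega(v)=\nabla\varphi(v)-\nabla\varphi(v^\circ)$.

Both $\varphi$ and $\nabla\varphi$ are $1$-Lipschitz. Hence $\omega$ and $\|\nabla\omega\|$ are at most $\sqrt m/C\le1/t$, and $\nabla\omega$ is $2$-Lipschitz. The function $\Omega=\exp\sum_g\omega(y_g)$ is therefore regular, with values in $[1,3]$.

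Let $\Phi$ be the restriction of $6\Omega\Phi^0$ to the children, that is, to $|\sigma|\ge t/4$. It is regular, $\Phi(0)=0$, and

$$\Phi_\sigma(y)=6\prod_{c\in\sigma}y_c\Big/\prod_g\sqrt{1+\|y_g^\circ\|^2}.$$

Let $\epsilon$ be the positive constant vector of norm $1$ indexed by the children, and define

$$E=\sqrt{1+\|(\zeta+\Phi-\epsilon)_+\|^2+\|(\zeta-\Phi-\epsilon)_+\|^2}-\sqrt{1+\|(-\zeta-\epsilon)_+\|^2}.$$

This function is regular. Both of its terms, with their signs, are non-decreasing in $\zeta$, and claim 1 follows.

For claim 2, the numbers $(\Phi^0_\sigma)^2$ form a product distribution. Under it, group $g$ contributes a client with probability $\|y_g\|^2/(1+\|y_g\|^2)$. Thus $|\sigma|$ stochastically dominates a binomial variable with $\lceil t/2\rceil$ trials and parameter $1/2$. By symmetry, $|\sigma|\ge t/4$ with probability at least $1/2$, so $\|\Phi\|\ge6/\sqrt2>4$.

With coordinatewise absolute values,

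$$|\Phi|=(\zeta+|\Phi|-\epsilon)+(-\zeta-\epsilon)+2\epsilon.$$

Hence $\|(\zeta+|\Phi|-\epsilon)_+\|\ge1$ or $\|(-\zeta-\epsilon)_+\|\ge1$. The corresponding term of $E$ has a $\zeta$-gradient of norm at least $1/\sqrt2$. The other term cannot cancel it, since both gradients are non-negative.

For claim 3, take $\delta<1/C$ such that $19\delta$ is below the entries of $\epsilon$. For $\sigma\subseteq S$, the value $\Phi_\sigma$ does not depend on the small coordinates of $y$. For $\sigma\not\subseteq S$, we have $|\zeta_\sigma|+|\Phi_\sigma|<19\delta$, so all three positive parts vanish. ∎

### B. Smoothness of $\Psi_c$

Let $W=W_{\nu,c}$. By Lemma 5(1), $W$ is supported in a ball of radius $O(k)$, and so $\|\nabla W\|=O(k)$ and $|W|=O(k^2)$. Put $\Gamma(r,X)=r^2(K_3k+W(X/r))$ for $r>0$, and $\Gamma=0$ for $r\le0$. With $\hat X=X/r$,

$$\partial_r\Gamma=r\big(2K_3k+2W(\hat X)-\langle\nabla W(\hat X),\hat X\rangle\big),\qquad\nabla_X\Gamma=r\nabla W(\hat X).$$

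These are $O(k^2r)$ and $O(kr)$, uniformly in $X$. Thus $\Gamma$ is continuously differentiable, with zero gradient at $r=0$.

Almost everywhere, its second derivatives in $(r,r)$, $(r,X)$ and $(X,X)$ are $O(k^2)$, $O(k)$ and $O(1)$. In the variables $(kr,X)$, the gradient of $\Gamma$ is therefore $O(1)$-Lipschitz and has norm $O(kr_+)$. The sum over one depth is separable, so its gradient is $O(1)$-Lipschitz. This gradient has norm $O(k)$ because $\|r^{(j)}\|\le2$.

The map $\hat r^{(j)}\mapsto r^{(j)}$ is regular. The hyperplanes $\zeta_\nu=kn^{-1/2}$ divide the space into finitely many convex cells. On each cell, the map $\zeta^{(j)}\mapsto kr^{(j)}$ has a bounded derivative that is $O(1/k)$-Lipschitz. By the chain rule, the contribution of depth $j$ has an $O(1)$-Lipschitz gradient on each cell.

This gradient is continuous across cells. Indeed, $\partial_r\Gamma=0$ at $r=0$, and the common factor $h(\|\hat r^{(j)}\|)/\|\hat r^{(j)}\|$ is continuously differentiable in $\zeta^{(j)}$. The Lipschitz bound therefore holds globally.

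Each register occurs at no more than two depths, so $\nabla\Psi_c$ is $O(1)$-Lipschitz. Summing over depths gives $|\Psi_c|=O(Hk^2)$ and $\|\nabla\Psi_c\|=O(Hk)$. ∎

## References

[1] A. Forootani and R. Iervolino, "Asynchronous federated learning with non-convex client objective functions and heterogeneous dataset," arXiv:2508.01675, 2025.

[2] H. Eichner, T. Koren, H. B. McMahan, N. Srebro, and K. Talwar, "Semi-cyclic stochastic gradient descent," *ICML*, 2019.

[3] Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, and T. Zhang, "On the convergence of federated averaging with cyclic client participation," *ICML*, 2023.

[4] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *NeurIPS*, 2023.

[5] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860, 2025.

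[6] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[7] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[8] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," *ICML*, 2021.

[9] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[10] G. Malinovsky, A. Sailanbayev, and P. Richtárik, "Random reshuffling with variance reduction: New analysis and better rates," *UAI*, 2023.

[11] D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, and A. Beznosikov, "Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling," arXiv:2502.14648, 2025.

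[12] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*, 2020.

[13] I. Safran and O. Shamir, "How good is SGD with random shuffling?" *COLT*, 2020.

[14] Z. Liu, "Random reshuffling dominates stochastic gradient descent," arXiv:2606.32005, 2026.

[15] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[18] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," *NeurIPS*, 2022.

[19] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," *COLT*, 2015.

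[20] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, pp. 212–261, 1994.
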